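\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[round]{natbib}

\newtheorem*{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{A Short Proof of the Interaction Decomposition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Iwasawa and Matsumori that generates interaction decompositions (IDs) of a prediction function. The theorem states that a recursively defined family of operators $\cH_J$ meets six requirements, and it covers accumulated local effects (ALE) among other methods. We solve the recursion: $\cH_J=\cT^{-1}\cP_J\cT$, where the $\cP_J$ are the classical ANOVA projections for the product of the marginal distributions and $\cT$ is an explicit operator with $(I-\cT)^{d+1}=0$, $d$ being the number of features. Five of the requirements can be read off from this formula. The sixth holds because its hypothesis forces $\cT=I$ for independent features. We illustrate the formula with ALE and with a decomposition based on partial dependence.
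\end{abstract}

\section{Introduction}\label{section_introduction}
This paper concerns methods that split a prediction function into main effects and interaction effects. Partial dependence (PD) \citep{friedman2001} and accumulated local effects (ALE) \citep{apley2020} are two standard ways of extracting such effects from a fitted model. Apley and Zhu showed that the ALE terms form a decomposition with an orthogonality-like property. \citet{iwasawa2024} then formulated six requirements for a general method, called a method that meets them an interaction decomposition (ID), and proved that one recursion produces an ID from any suitable family of preliminary operators.

Their proof, which is the only proof of the general theorem known to us, carries the requirements through the recursion. It uses an auxiliary recursive family of operators, three inductions, and a lemma on sums of lower-order functions that is applied four times. The present study solves the recursion instead. The solution is a classical decomposition conjugated by a single operator, and it inherits the requirements from that decomposition. The auxiliary recursion, the three inductions, and the lemma are no longer needed.

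The two tools involved are not new. The classical decomposition is that of \citet{hoeffding1948} and \citet{efron1981}, which we write in terms of commuting projections as in \citet{kuo2010}. Relating two families of projections by summing their termwise products, and inverting the sum by a geometric series, is a familiar device in perturbation theory; see \citet{kato1967}. In a related spirit, \citet{ferrere2026} describe generalized functional ANOVA through the image of an orthonormal basis under an invertible operator. Our contribution is the observation that the hypotheses of Iwasawa and Matsumori make the geometric series terminate and that the resulting operators solve their recursion. The proof relies on no result from these papers, and its only analytic ingredient is Fubini's theorem.

Section \ref{section_formulation} recalls the setting and the ID requirements. Section \ref{section_theorem} states the theorem and a proposition from which it follows, and Section \ref{section_example} works through two examples. The whole proof is in Section \ref{section_proof}, which does not depend on the examples. Section \ref{section_conclusion} summarizes the argument.

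\section{Formulation}\label{section_formulation}
This section restates the framework of \citet{iwasawa2024}. We keep their labels and most of their symbols so that the two proofs can be compared directly.

\subsection{Notations and Assumptions}

\subsubsection{Basic Notations}
\begin{itemize}
\item The features are $x_1,\ldots,x_d$, or $X_1,\ldots,X_d$ when regarded as random variables. We put $D:=\{1,\ldots,d\}$, and $\bx_J:=(x_j)_{j\in J}$ and $\setminus J:=D\setminus J$ for $J\subseteq D$. The symbol $\subset$ means proper inclusion.
\item $V_D$ is the linear space of prediction functions, and $V_J$ consists of those members that depend only on $\bx_J$. Thus $V_\emptyset=\mathbb{R}$ is the space of constants.
\item $I$ is the identity on $V_D$. Composition of operators is written as a product. An empty product is $I$, and an empty sum is $0$.
\item A functional decomposition method is a family of linear operators $\{\cH_J:V_D\to V_J\}_{J\subseteq D}$. It assigns to $f$ the effect terms $f_J:=\cH_J(f)$.
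\end{itemize}

\subsubsection{Meaning of the Notation $\frac{\partial g}{\partial \bx_J}=0$}
Let ${}_j\Delta_{a_j}(g):=g-g|_{x_j=a_j}$. These difference operators commute for distinct $j$, and we put ${}_J\Delta_{\ba_J}:=\prod_{j\in J}{}_j\Delta_{a_j}$. The statement $\frac{\partial g}{\partial \bx_J}=0$ abbreviates ``${}_J\Delta_{\ba_J}(g)=0$ for every $\ba_J$'' and does not presuppose differentiability. For $J=\emptyset$, it says that $g=0$. A difference in a variable on which $g$ does not depend is zero, so
\begin{equation}\label{eq_missing}
\frac{\partial g}{\partial \bx_K}=0\qquad\text{if } g\in V_J \text{ and } K\not\subseteq J.
\end{equation}

\subsubsection{Notation of Averaging Operators}
\begin{itemize}
\item $\E(g):=\E[g(\bX_D)]$ is the overall mean.
\item $\E_{\bX_{\setminus J}}(g)(\bx_J):=\E[g(\bx_J,\bX_{\setminus J})]$ is the PD of $g$ on $\bx_J$.
\item $\E_j:=\E_{\bX_{\{j\}}}$ is the special case that averages over $X_j$ alone, with the other variables held fixed.
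\item The ANOVA projections for the product of the marginal distributions are
\[
\cP_J:=\prod_{j\in J}(I-\E_j)\prod_{j\notin J}\E_j,\qquad J\subseteq D.
\]
They are defined whether or not the features are independent.
\end{itemize}

\subsubsection{Assumptions}
The members of $V_D$ are bounded measurable functions on the product of the ranges of the features. As in the original formulation, the operators ${}_j\Delta_{a_j}$ and $\E_{\bX_{\setminus J}}$ take $V_D$ into itself. One may use all bounded measurable functions or, when the ranges are bounded, a smaller space such as the polynomials. The joint distribution of the features is arbitrary.

\subsection{Requirements of Interaction Decomposition}
A method $\{\cH_J\}_{J\subseteq D}$ is an ID if the following hold for all $J,K\subseteq D$ and $g\in V_D$.
\begin{itemize}
\setlength{\leftskip}{15pt}
\item[(P1)] Unbiasedness: $\cH_\emptyset=\E$, and $\E\,\cH_J=0$ unless $J=\emptyset$.
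\item[(P2)] Relevance: $\cH_J(g)=0$ whenever $\frac{\partial g}{\partial \bx_J}=0$.
\item[(P3)] Lean Decomposability: $\sum_{K\subseteq J}\cH_K$ is the identity on $V_J$.
\item[(P4)] Idempotence: $\cH_J\cH_J=\cH_J$.
\item[(P5)] Operational Orthogonality: $\cH_K\cH_J=0$ unless $K=J$.
\item[(P6)] Consistency with PD: $\sum_{K\subseteq J}\cH_K=\E_{\bX_{\setminus J}}$ if $X_1,\ldots,X_d$ are independent.
\end{itemize}

\section{Theorem}\label{section_theorem}
We now state the theorem, followed by a more explicit proposition whose proof occupies Section \ref{section_proof}.

\begin{thm}[Iwasawa and Matsumori]
Let $\{\cL_J:V_D\to V_J\}_{\emptyset\neq J\subseteq D}$ be linear operators such that
\begin{itemize}
\setlength{\leftskip}{15pt}
\item[(P2)*] $\frac{\partial \cL_J(g)}{\partial \bx_J}=0$ whenever $\frac{\partial g}{\partial \bx_J}=0$,
\item[(P3)*] $\frac{\partial}{\partial \bx_J}\left(\cL_J(g)-g\right)=0$ whenever $g\in V_J$.
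\end{itemize}
Then (P1)--(P5) hold for the method determined by the recursion
\begin{itemize}
\setlength{\leftskip}{15pt}
\item[(D)] $\cH_\emptyset:=\E,\qquad \cH_J:=\left(I-\sum_{K\subset J}\cH_K\right)\cL_J\quad(J\neq\emptyset)$.
\end{itemize}
Requirement (P6) holds too, so that the method is an ID, under the further hypothesis
\begin{itemize}
\setlength{\leftskip}{15pt}
\item[(P6)*] $\frac{\partial}{\partial \bx_J}\bigl(\cL_J(g)-\E_{\bX_{\setminus J}}(g)\bigr)=0$ for all $g\in V_D$ if $X_1,\ldots,X_d$ are independent.
\end{itemize}
\end{thm}

\begin{proof}
Items (ii) and (iii) of Proposition \ref{prop_main} give the first assertion, and item (iv) gives the second.
\end{proof}

\begin{prop}\label{prop_main}
Assume (P2)* and (P3)*. Put $\cL_\emptyset:=\E$ and
\[
\cT:=\sum_{J\subseteq D}\cP_J\cL_J.
\]
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\cT$ has the inverse $\sum_{k=0}^{d}(I-\cT)^k$. Both $\cT$ and $\cT^{-1}$ fix the constants and map each $V_J$ into itself.
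\item The operators $\cG_J:=\cT^{-1}\cP_J\cT$ satisfy (P1)--(P5).
\item The operators defined by (D) are $\cH_J=\cG_J$.
\item If (P6)* holds and the features are independent, then $\cT=I$ and $\sum_{K\subseteq J}\cH_K=\E_{\bX_{\setminus J}}$.
\end{enumerate}
\end{prop}

\begin{rem}
The proposition can be pictured as follows. Split $V_D$ into the ranges of the $\cP_J$, listed by increasing $|J|$, and write $\cT$ as a block matrix. Then (P2)* makes the matrix triangular, (P3)* puts identity blocks on its diagonal, and (P6)* removes the off-diagonal blocks when the features are independent.
\end{rem}

\section{Examples}\label{section_example}
We illustrate the proposition with two methods for which \citet{iwasawa2024} verified the hypotheses of the theorem. Because $\cP_J\cT=\cP_J\cL_J$ (see Section \ref{section_proof}), the effect terms are
\[
f_J=\cT^{-1}\bigl(\cP_J\cL_J(f)\bigr).
\]
We also use the fact that $\cT$ fixes every function $g$ of one variable: equation \eqref{eq_triangular} below gives $(I-\cT)(g)=\cP_\emptyset(g)-\E(g)=0$. In both examples, the features are bounded and have mean $0$, so $\cP_J$ fixes the monomial $\prod_{j\in J}x_j$.

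\subsection{ALE}
For sufficiently smooth functions and distributions, ALE arises from
\[
\cL_J(g)(\bx_J)=\int_{\prod_{j\in J}[x_{\min,j},\,x_j]}\E\left[\frac{\partial g}{\partial \bx_J}(\bX_D)\,\middle|\,\bX_J=\mathbf{z}_J\right]d\mathbf{z}_J,
\]
where the derivative is the ordinary mixed one and $x_{\min,j}$ is the least value of $x_j$. Let $d=2$ and $f=x_1x_2$. Suppose that both features have variance $1$, with $\E[X_2\mid X_1]=\rho X_1$ and $\E[X_1\mid X_2]=\rho X_2$. Then
\[
\cP_\emptyset\cL_\emptyset(f)=\rho,\qquad \cP_{\{j\}}\cL_{\{j\}}(f)=\frac{\rho}{2}(x_j^2-1),\qquad \cP_D\cL_D(f)=f.
\]
The terms of orders zero and one are fixed by $\cT$, so they are already $f_\emptyset$, $f_{\{1\}}$, and $f_{\{2\}}$. Their sum is $q:=\frac{\rho}{2}(x_1^2+x_2^2)$. From $\cT(f)=f+q$ and $\cT(q)=q$, we obtain
\[
f_{\{1,2\}}=\cT^{-1}(f)=x_1x_2-\frac{\rho}{2}(x_1^2+x_2^2).
\]

\subsection{PD-based Proper Decomposition}
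This method arises from $\cL_J=\E_{\bX_{\setminus J}}$. We apply it to the example with which Iwasawa and Matsumori showed that the naive use of PD is not an ID. Let $f=x_1x_2x_3$ and $(X_1,X_2,X_3)=(Z_1,Z_1+Z_2,Z_3)$, where the $Z_j$ are independent and bounded, with mean $0$ and variance $1$. The function
\[
\cP_J\cL_J(f)=\E\Bigl[\prod_{j\notin J}X_j\Bigr]\prod_{j\in J}x_j
\]
equals $f$ for $J=D$, equals $x_3$ for $J=\{3\}$, and vanishes otherwise. Hence $\cT(f)=f+x_3$, and the only nonzero effect terms are
\[
f_{\{3\}}=x_3,\qquad f_{\{1,2,3\}}=\cT^{-1}(f)=x_1x_2x_3-x_3.
\]

\section{Proof}\label{section_proof}
This section proves Proposition \ref{prop_main}. We begin with three standard properties of the $\cP_J$. The $\E_j$ are idempotent, and they commute by Fubini's theorem. In particular, $\cP_J$ maps $V_D$ into $V_J$.
\begin{itemize}
\item[(A)] \emph{$\cP_J\cP_J=\cP_J$, and $\cP_K\cP_J=0$ for $K\neq J$.} Indeed, $\cP_J$ is a product of commuting idempotents, and for $K\neq J$ the product $\cP_K\cP_J$ contains a factor $\E_j(I-\E_j)=0$.
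\item[(B)] \emph{$\sum_{K\subseteq J}\cP_K=\prod_{j\notin J}\E_j$, which is the identity on $V_J$.} This follows by expanding $I=\prod_{j\in J}\bigl((I-\E_j)+\E_j\bigr)$.
\item[(C)] \emph{$\cP_J(g)=0$ whenever $\frac{\partial g}{\partial \bx_J}=0$.} For $j\in J$, the factor $I-\E_j$ annihilates every function that does not depend on $x_j$, so $\cP_J\,{}_j\Delta_{a_j}=\cP_J$. Hence $\cP_J=\cP_J\,{}_J\Delta_{\ba_J}$.
\end{itemize}

The operator $\cL_\emptyset=\E$ trivially satisfies (P2)*, (P3)*, and (P6)*, so $J=\emptyset$ is allowed in these hypotheses. By (C), the first two yield
\begin{align}
\cP_J\cL_J(g)&=0 &&\text{if } \tfrac{\partial g}{\partial \bx_J}=0,\label{eq_zero}\\
\cP_J\cL_J(g)&=\cP_J(g) &&\text{if } g\in V_J.\label{eq_one}
\end{align}

\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Let $g\in V_J$. We have $g=\sum_{K\subseteq J}\cP_K(g)$ by (B), and $\cT(g)=\sum_{K\subseteq J}\cP_K\cL_K(g)$ by \eqref{eq_missing} and \eqref{eq_zero}. The terms with $K=J$ agree by \eqref{eq_one}. Therefore,
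\begin{equation}\label{eq_triangular}
(I-\cT)(g)=\sum_{K\subset J}\cP_K\bigl(g-\cL_K(g)\bigr)\in\sum_{K\subset J}V_K.
\end{equation}
Thus $I-\cT$ annihilates the constants and turns any member of $V_J$ into a sum of members of $V_J$ with fewer variables. It follows that $(I-\cT)^{d+1}=0$, so $\sum_{k=0}^{d}(I-\cT)^k$ is the inverse of $\cT$. Both $\cT$ and $\cT^{-1}$ are polynomials in $I-\cT$ with constant term $I$, so they fix the constants and map each $V_J$ into itself.

\item By (A), we have $\cP_J\cT=\cP_J\cL_J$, and hence
\[
\cG_J=\cT^{-1}\cP_J\cT=\cT^{-1}\cP_J\cL_J.
\]
The first expression and (A) give (P4) and (P5). The second expression and \eqref{eq_zero} give (P2). If $g\in V_J$, then $\cT(g)\in V_J$, so (B) gives $\sum_{K\subseteq J}\cG_K(g)=\cT^{-1}\cT(g)=g$, which is (P3). Finally, $\cG_\emptyset=\cT^{-1}\cP_\emptyset\E=\E$ because $\cP_\emptyset$ and $\cT^{-1}$ fix the constants. Together with (P5), this gives (P1).

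\item Let $J\neq\emptyset$. The values of $\cL_J$ lie in $V_J$, so we may apply to them first (P3) for the $\cG_K$ and then \eqref{eq_one}:
\[
\Bigl(I-\sum_{K\subset J}\cG_K\Bigr)\cL_J=\cG_J\cL_J=\cT^{-1}\cP_J\cL_J\cL_J=\cT^{-1}\cP_J\cL_J=\cG_J.
\]
As $\cG_\emptyset=\E$, the $\cG_J$ obey the recursion (D) that defines the $\cH_J$. The two families therefore coincide.

\item For independent features, $\E_{\bX_{\setminus J}}=\prod_{j\notin J}\E_j$. Then (P6)* and (C) give $\cP_J\cL_J=\cP_J\E_{\bX_{\setminus J}}=\cP_J$, so $\cT=\sum_{J\subseteq D}\cP_J=I$ by (B). Hence $\cH_J=\cP_J$, and the required identity is (B). \qed
\end{enumerate}

\begin{rem}
The theorem is now fully proved. Proposition 4 of \citet{iwasawa2024} contains two supplementary assertions, which we recover for completeness. The first is that each starred hypothesis is necessary, and their argument for it can be condensed as follows. By (D) alone, both $\cL_J(g)-\cH_J(g)$ and $\cL_J(g)-\sum_{K\subseteq J}\cH_K(g)$ lie in $\sum_{K\subset J}V_K$, so $\frac{\partial}{\partial \bx_J}$ annihilates them by \eqref{eq_missing}. Substituting (P2) into the former gives (P2)*, and substituting (P3) or (P6) into the latter gives (P3)* or (P6)*. The second is that (P1) needs no starred hypothesis. Indeed, (D) gives $\E\,\cH_J=-\sum_{\emptyset\neq K\subset J}\E\,\cH_K\cL_J$ for $J\neq\emptyset$, which is $0$ by induction on $|J|$.
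\end{rem}

\section{Conclusion}\label{section_conclusion}
This paper proved the theorem of Iwasawa and Matsumori by writing down the solution of its recursion,
\[
\cH_J=\cT^{-1}\cP_J\cT,\qquad \cT=\sum_{K\subseteq D}\cP_K\cL_K.
\]
The central step is \eqref{eq_triangular}, which shows that $I-\cT$ lowers the number of variables. After that step, each requirement and the recursion itself can be checked in a line or two. The formula also shows that ALE, the PD-based proper decomposition, and every other method generated by the theorem are conjugate to the same classical decomposition. Comparing such methods thus amounts to comparing their operators $\cT$, which may be useful in the design of new ones.

\end{document}
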